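# The Price of Reversibility for Commute Times Is Attained on a Single Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimizing a symmetrically weighted sum of mean first passage times is a convex problem over reversible Markov chains and a non-convex one over all Markov chains. The ratio of the two optimal values is the price of reversibility. We determine its worst case over symmetric weights exactly, on every connected undirected graph: it is the largest speed-up achieved by walking deterministically around one cycle. The same holds for the worst case over weights and prescribed stationary distributions if the walker may wait, and the Kemeny constant alone realizes that worst case up to an absolute constant. We also solve the non-convex problem for two target nodes in an undirected graph. The least commute time is the square of a shortest-path distance in which a cycle of length $\ell$ costs $\sqrt{\ell}$. For $k$ target nodes and symmetric weights, we obtain a polynomial-time $O(k^6)$-approximation, whatever the size of the graph. The results rest on a new identity, which expresses each commute time of an arbitrary finite irreducible chain as an effective resistance in an ordinary resistor network built from its cycles.

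**Index Terms**—Markov processes, mean first passage times, non-reversible chains, effective resistance, network optimization.

## I. Introduction

An agent that patrols a network without memory follows a Markov chain $P$. Its performance is often measured by a weighted sum $S(P,C)=\sum_{i\ne j}C_{ij}M_{ij}$ of mean first passage times (MFPTs). For symmetric weights $C$, the best reversible chain can be found by convex programming, with or without a prescribed stationary distribution [1]–[3]. A designer therefore needs to know how much is lost by insisting on reversibility, and what the better chains look like.

Franssen, Zocca, and Heidergott [1] call this loss the *price of reversibility*. For unit weights on a Hamiltonian graph with $N$ nodes and two-way edges, their bounds place it between $2-2/N$ and $(N+1)/3$. They use the fact that a Hamiltonian cycle is then optimal [4], [5]. The minimal Kemeny constant is also known when the stationary distribution is free [6]. For general weights on general graphs, the difficulty is to bound the MFPTs of all non-reversible chains from below.

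For reversible chains, commute times are effective resistances [7], and the Dirichlet principle turns any test function into a lower bound. Doyle and Steiner [8] single out this method as the part of electrical theory that does not carry over to non-reversible chains. The variational formulas in [8] and [9] involve a second optimization or the inverse of the symmetrized generator, and the network of Balázs and Folly [10] requires amplifiers. Moreover, Lyons found chains whose commute times are not the effective resistances of any single resistor network; see [8].

We show that ordinary resistors suffice if the network may depend on the pair of nodes. Each resistor joins two nodes of a cycle of the chain, and the total conductance assigned to a cycle does not depend on the pair. This allows a chain to be analyzed one cycle at a time, and leads to the following results.

- Every finite irreducible chain satisfies an exact minimum principle of the classical form (Theorem III.1). As a consequence, additive reversibilization increases commute times by a factor of at most half the length of the longest cycle, which is sharp (Corollary III.2).
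- On every connected undirected graph, the largest price of reversibility over symmetric weights is that of a single cycle (Theorem IV.1).
- If waiting is allowed, the same is true under a stationary distribution constraint. This determines, within a factor of 72, the worst case over target distributions of the surveillance program of [3] with unit travel times (Theorem IV.2).
- On undirected graphs, we solve the non-convex problem exactly for one commute time (Theorem V.1). We approximate it within $O(k^6)$ for symmetric weights supported on $k$ nodes (Theorem V.2).

Section II fixes notation, and Section III proves the minimum principle. Section IV treats the price of reversibility, and Section V constructs good non-reversible chains. Section VI lists open questions. The two longer proofs are in the Appendix.

## II. Notation and preliminaries

Let $\mathscr G=(V,E)$ be a connected undirected simple graph with $N\ge2$ nodes. Let $\mathcal P$ be the set of irreducible stochastic matrices on $V$ whose off-diagonal entries vanish outside $E$, and let $\mathcal P^{\rm rev}$ be its reversible members. We allow waiting, that is, $P_{ii}>0$. This matters only in Section IV-C, and all other results also hold without waiting.

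The *commute time* of $s\ne t$ is $T_{st}=M_{st}+M_{ts}$. It satisfies the triangle inequality. Throughout, a *weight matrix* $C$ is symmetric, non-negative, and nonzero, with zero diagonal. Thus $S(P,C)=\sum_{i<j}C_{ij}T_{ij}(P)$. We write
$$
\mathrm{OPT}(C)=\inf_{P\in\mathcal P}S(P,C),\qquad \mathrm{OPT}^{\rm rev}(C)=\inf_{P\in\mathcal P^{\rm rev}}S(P,C).
$$
Cycles are simple, and **an edge counts as a cycle of length 2**. For a cycle $\gamma$ of length $|\gamma|$, let $\mathbf 1_\gamma$ be the indicator matrix of its arcs in a given orientation. For $\varphi:V\to\mathbb R$, put $\operatorname{osc}_\gamma\varphi=\max_\gamma\varphi-\min_\gamma\varphi$.

A *circulation* is a non-negative matrix $f$ whose row sums $f_i$ equal its column sums. Its *mass* is $|f|=\sum_if_i$. If its support is connected, then $f_{ij}/f_i$ is an irreducible chain on $\{i:f_i>0\}$ with stationary distribution $f_i/|f|$. Every irreducible chain arises from $f_{ij}=\pi_iP_{ij}$, and reversible chains correspond to symmetric circulations.

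Define $R^f_{st}=T_{st}/|f|$ and $R^f_{ss}=0$. Let $h(i)$ be the probability of reaching $t$ before $s$ from $i$, so that $h(s)=0$ and $h(t)=1$. The escape probability formula [11, Ch. 2] states that
$$
\frac1{R^f_{st}}=\sum_jf_{sj}h(j)=\sum_jf_{tj}\bigl(1-h(j)\bigr).\tag{1}
$$
In particular, $R^f$ does not depend on the diagonal of $f$. For $f=\theta\mathbf 1_\gamma$, it equals $1/\theta$ on every pair of distinct nodes of $\gamma$.

For symmetric $x$, put $\mathcal E_x(\varphi)=\sum_{i<j}x_{ij}(\varphi(i)-\varphi(j))^2$. By the Dirichlet principle [11, Ch. 3], the effective resistance $R^x_{st}$ is the least constant such that
$$
(\varphi(t)-\varphi(s))^2\le R^x_{st}\,\mathcal E_x(\varphi)\qquad\text{for all }\varphi.\tag{2}
$$
It is convex in $x$ [2], and it is infinite if $x$ does not connect $s$ to $t$.

**Lemma II.1.** *Let $f$ and $g$ be connected circulations on node sets $W$ and $W'$ with exactly one common node. Then $R^{f+g}_{st}=R^f_{st}$ for $s,t\in W$.*

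*Proof.* Extend the function $h$ of $f$ to be constant on $W'$. It is harmonic for $f+g$ outside $\{s,t\}$, and the sums in (1) are unchanged. ∎

A connected circulation on $W$ can thus be extended to $V$ without changing $R$ on $W$. Attach the remaining nodes one at a time, each by an edge with flow $\delta$ in both directions. We call this the *$\delta$-extension*. It adds at most $2N\delta$ to the mass.

Finally, we need two results on spanning trees directed toward a root. The weight of such a tree is the product of its transition probabilities. Let $Z_v$ be the total weight of the trees rooted at $v$, and let $Z=\sum_vZ_v$.

- *Markov chain tree theorem* [12]: $\pi_v=Z_v/Z$.
- *Wilson's algorithm* [13]: start from the tree $\{v\}$ and take the nodes in any order. From each, run the chain until it hits the current tree, and add the loop erasure of this path. The probability of obtaining a given tree is its weight divided by $Z_v$.

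Neither result requires reversibility.

## III. A minimum principle for non-reversible chains

In this section, $P$ is any irreducible stochastic matrix on $V$.

### A. The resistor network

A *spanning unicycle* is a map $u:V\to V$ with exactly one cycle $\gamma(u)$, which may be a fixed point. Give it the weight
$$
w(u)=\frac1Z\prod_{i\in V}P_{i,u(i)}.
$$
Deleting the arc $(v,u(v))$ identifies the unicycles whose cycle contains $v$ with pairs consisting of a tree rooted at $v$ and a successor of $v$. The tree theorem therefore gives the following description.

**(W)** On $\{u:v\in\gamma(u)\}$, the weights $w(u)/\pi_v$ form a probability distribution. Under it, $u$ consists of a tree from Wilson's algorithm rooted at $v$ and an independent step $u(v)\sim P_{v\,\cdot}$.

For a directed cycle $\gamma$, let $w_\gamma$ be the sum of $w(u)$ over all $u$ with $\gamma(u)=\gamma$. By (W),
$$
\sum_\gamma w_\gamma(\mathbf 1_\gamma)_{ij}=\pi_iP_{ij},\qquad \sum_\gamma w_\gamma|\gamma|=1.\tag{3}
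$$
This is the classical cycle decomposition of a stationary chain [14], [15].

For a node $i$, let $i_u$ be the first node of $\gamma(u)$ in the sequence $i,u(i),u(u(i)),\dots$ Given $s$ and $t$, place a resistor of conductance $w(u)$ between $s_u$ and $t_u$ for every $u$. The next theorem shows that $h$ is a voltage in this network and that $T_{st}$ is its effective resistance.

**Theorem III.1.** *Let $s\ne t$, and let $h(i)$ be the probability of reaching $t$ before $s$ from $i$. For every $\varphi:V\to\mathbb R$,*
$$
\sum_uw(u)\bigl(h(t_u)-h(s_u)\bigr)\bigl(\varphi(t_u)-\varphi(s_u)\bigr)=\frac{\varphi(t)-\varphi(s)}{T_{st}}.\tag{4}
$$
*Consequently,*
$$
\frac1{T_{st}}=\min_{\varphi(s)=0,\ \varphi(t)=1}\ \sum_uw(u)\bigl(\varphi(t_u)-\varphi(s_u)\bigr)^2,\tag{5}
$$
*and the minimum is attained at $h$.*

*Proof.* By linearity, it suffices to prove (4) when $\varphi$ is the indicator of a node $v$. Only unicycles with $v\in\gamma(u)$ contribute. Under (W), the left side is $\pi_v\mathbb E[Y]$, where
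$$
Y=\bigl(h(t_u)-h(s_u)\bigr)\bigl(\mathbf 1\{t_u=v\}-\mathbf 1\{s_u=v\}\bigr).
$$
Run Wilson's algorithm first from $s$, then from $t$, and then from $u(v)$. Let $A$ be the union of the tree paths from $s$ and from $t$ to $v$. Let $z$ be the first node of $A$ in the sequence $u(v),u(u(v)),\dots$ The cycle $\gamma(u)$ meets $A$ exactly in the tree path from $z$ to $v$.

Given the two paths, $z$ is distributed as the position of the chain started at $v$ at the first time $n\ge1$ at which it is in $A$. Since $s,t\in A$, the function $h$ is harmonic outside $A$. Optional stopping gives
$$
\mathbb E[h(z)\mid\text{the two paths}]=(Ph)(v).\tag{6}
$$

*Case 1: the paths share a node other than $v$.* They then reach $v$ through the same node $v'$. If $z\ne v$, the cycle contains $v'$, so neither $s_u$ nor $t_u$ equals $v$. If $z=v$, then $s_u=t_u=v$. In both situations, $Y=0$.

*Case 2: the paths meet only at $v$.* If $z$ is on the path from $s$, then $(s_u,t_u)=(z,v)$. Otherwise $(s_u,t_u)=(v,z)$. In both situations, $Y=h(v)-h(z)$.

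The two paths determine which case occurs. Hence (6) yields
$$
\pi_v\mathbb E[Y]=\operatorname{Prob}(\text{Case 2})\cdot\pi_v\bigl(h(v)-(Ph)(v)\bigr).
$$
This vanishes for $v\notin\{s,t\}$. For $v\in\{s,t\}$, one path is trivial, so Case 2 is certain. By (1), the value is then $-1/T_{st}$ at $s$ and $1/T_{st}$ at $t$. This proves (4).

For (5), write $\varphi=h+\psi$ with $\psi(s)=\psi(t)=0$ and expand the square. By (4), the term in $h$ equals $1/T_{st}$ and the cross term vanishes. The term in $\psi$ is non-negative. ∎

### B. A cycle inequality

Both $s_u$ and $t_u$ lie on $\gamma(u)$. After rescaling $\varphi$, (5) therefore gives
$$
(\varphi(t)-\varphi(s))^2\le T_{st}\sum_\gamma w_\gamma(\operatorname{osc}_\gamma\varphi)^2\qquad\text{for all }s\neq t\text{ and all }\varphi.\tag{7}
$$
The same weights $w_\gamma$ serve every pair $s,t$.

As a first application, consider the *additive reversibilization* $\bar P$, defined by $\pi_i\bar P_{ij}=(\pi_iP_{ij}+\pi_jP_{ji})/2$. It is known that $T_{st}(P)\le T_{st}(\bar P)$ [8], [9]. We obtain a sharp converse.

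**Corollary III.2.** *If every directed cycle in the transition graph of $P$ has length at most $L$, then*
$$
T_{st}(\bar P)\le\tfrac L2\,T_{st}(P)\qquad\text{for all }s\ne t.
$$
*Equality holds for opposite nodes of a directed cycle of even length $L$.*

*Proof.* Let $x^\gamma=(\mathbf 1_\gamma+\mathbf 1_\gamma^\top)/2$. In this network, nodes that are $d$ steps apart on $\gamma$ have resistance $2d(|\gamma|-d)/|\gamma|\le L/2$. Thus $(\operatorname{osc}_\gamma\varphi)^2\le\frac L2\mathcal E_{x^\gamma}(\varphi)$. By (3), $\sum_\gamma w_\gamma x^\gamma$ is the circulation of $\bar P$ with mass 1. Now compare (7) with (2). The resistance formula also gives the equality case. ∎

The comparison through the sector condition [9, Lemma 2.6] gives a factor of order $L^2$, already for the directed cycle.

## IV. The price of reversibility

### A. An exact formula

For a cycle $\gamma$ of $\mathscr G$, define
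$$
\rho(\gamma)=\frac1{|\gamma|}\min\bigl\{|x|:\ x\text{ symmetric on }\mathscr G,\ R^x_{ij}\le1\text{ for all }i,j\in\gamma\bigr\},
$$
and let $\rho(\mathscr G)=\max_\gamma\rho(\gamma)$. Each $\rho(\gamma)$ is the value of a convex program, and $\rho(\gamma)\ge1$ by (1).

Walking around $\gamma$ gives commute time $|\gamma|$ between any two of its nodes. For reversible chains, which may use the whole graph, the best possible value of the largest of these commute times is $\rho(\gamma)|\gamma|$. So $\rho(\gamma)$ is the speed-up achieved by the cycle.

**Theorem IV.1.** *Let $\mathscr G$ be a connected undirected graph. For every $P\in\mathcal P$, there is $Q\in\mathcal P^{\rm rev}$ with*
$$
T_{st}(Q)\le\rho(\mathscr G)\,T_{st}(P)\qquad\text{for all }s\ne t.\tag{8}
$$
*Moreover, with $C$ ranging over symmetric weight matrices,*
$$
\max_C\frac{\mathrm{OPT}^{\rm rev}(C)}{\mathrm{OPT}(C)}=\rho(\mathscr G).
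$$
*The maximum is attained by weights that are supported on the nodes of one cycle and for which walking around that cycle achieves $\mathrm{OPT}(C)$.*

*Proof.* Let $x^\gamma$ attain $\rho(\gamma)$. For a fixed point $\gamma$, take $x^\gamma=\mathbf 1_\gamma$. Put $x=\sum_\gamma w_\gamma x^\gamma$, using the cycle weights of $P$. By (3), $|x|\le\rho(\mathscr G)$. By (2),
$$
\mathcal E_x(\varphi)=\sum_\gamma w_\gamma\mathcal E_{x^\gamma}(\varphi)\ge\sum_\gamma w_\gamma(\operatorname{osc}_\gamma\varphi)^2.
$$
Together with (7), this gives $R^x_{st}\le T_{st}(P)$ for all $s\neq t$. In particular, $x$ is connected on $V$. Its chain $Q$ satisfies $T_{st}(Q)=|x|R^x_{st}$, which proves (8) and the upper bound on the ratio.

Conversely, let $\gamma$ attain $\rho=\rho(\mathscr G)$. Consider the vectors, indexed by unordered pairs of nodes of $\gamma$, that dominate $(R^x_{ij})$ for some symmetric $x$ of mass 1 that is connected on $V$. They form a convex set, because $R^x$ is convex in $x$. By the definition of $\rho(\gamma)$, this set is disjoint from the open convex set of vectors whose coordinates are all below $\rho|\gamma|$.

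A hyperplane separating the two sets has a non-negative normal $C$, which we scale so that $\sum_{i<j}C_{ij}=1$. Then $\mathrm{OPT}^{\rm rev}(C)\ge\rho|\gamma|$. The $\delta$-extensions of $\mathbf 1_\gamma$ show that $\mathrm{OPT}(C)\le|\gamma|$. By (8), both inequalities are equalities. ∎

### B. Illustration of the formula

**Proposition IV.1.** *Let $L$ be the length of a longest cycle of $\mathscr G$, let $d$ be the graph distance, and let $\Delta$ be the diameter. Then*
$$
\max_\gamma\max_{a,b\in\gamma}\frac{2d(a,b)^2}{|\gamma|}\ \le\ \rho(\mathscr G)\ \le\ \min\Bigl\{\frac L2,\ 12\Delta\Bigr\}.
$$

*Proof.* Taking $\varphi=d(a,\cdot)$ in (2) gives
$$
|x|R^x_{ab}\ge2d(a,b)^2\tag{9}
$$
for every symmetric $x$. This is the lower bound. The bound $L/2$ follows from the networks in the proof of Corollary III.2.

For the last bound, fix $\gamma$ and a node $o$ on it. Mark every $\Delta$-th node of $\gamma$, starting from $o$, and add a shortest path from each mark to $o$. The resulting subgraph has at most $2|\gamma|$ edges, and it joins any two nodes of $\gamma$ in at most $3\Delta$ steps. Conductance $3\Delta$ on each of its edges is therefore feasible, with mass at most $12\Delta|\gamma|$. ∎

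Thus the convex program of [1] is always within a factor of $12\Delta$ of the global optimum of the non-convex problem. The worst-case price is $1$ on a tree and exactly $N/2$ on a cycle of even length $N$. On a rectangular grid with both sides at least 2, the boundary cycle gives $\Delta\le\rho\le12\Delta$. On a square grid, the worst-case price is therefore $\Theta(\sqrt N)$.

### C. Constraining the stationary distribution

For a positive distribution $\hat\pi$, let $\mathrm{OPT}(C,\hat\pi)$ and $\mathrm{OPT}^{\rm rev}(C,\hat\pi)$ be the optimal values under the constraint $\pi(P)=\hat\pi$. The weights $C^{\hat\pi}_{ij}=\hat\pi_i\hat\pi_j$, $i\ne j$, give the Kemeny constant without its diagonal terms, which sum to 1. The corresponding reversible problem is the surveillance program of [3] with unit travel times.

Let $\mathcal X_\gamma$ be the set of symmetric stochastic matrices on the subgraph $\mathscr G[\gamma]$ induced by the nodes of $\gamma$, with diagonal entries allowed. Define
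$$
\beta(\gamma)=\min_{x\in\mathcal X_\gamma}\max_{i,j\in\gamma}R^x_{ij},\qquad\beta(\mathscr G)=\max_\gamma\beta(\gamma).
$$

**Theorem IV.2.** *Let $\mathscr G$ be a connected undirected graph on which waiting is allowed. For every $P\in\mathcal P$, there is $Q\in\mathcal P^{\rm rev}$ with the same stationary distribution and with $T_{st}(Q)\le\beta(\mathscr G)T_{st}(P)$ for all $s\ne t$. Moreover,*
$$
\sup_{\hat\pi,\,C}\frac{\mathrm{OPT}^{\rm rev}(C,\hat\pi)}{\mathrm{OPT}(C,\hat\pi)}=\beta(\mathscr G),\qquad
\frac{\beta(\mathscr G)}{72}\le\sup_{\hat\pi}\frac{\mathrm{OPT}^{\rm rev}(C^{\hat\pi},\hat\pi)}{\mathrm{OPT}(C^{\hat\pi},\hat\pi)}\le\beta(\mathscr G).
$$

*Proof.* See Appendix A. ∎

If all degrees are at most $d_{\max}$, then conductance $1/d_{\max}$ on every edge is feasible, and no feasible conductance exceeds 1. Up to a factor of $d_{\max}$, $\beta(\gamma)$ is thus the largest effective resistance in $\mathscr G[\gamma]$ with unit resistors.

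A square grid has a chordless cycle of length $\Omega(N)$, obtained by scaling up a Hamiltonian cycle of a smaller grid by a factor of two. Also $\beta\le N/2$ by Corollary III.2. Prescribing the stationary distribution therefore raises the worst-case price on the square grid from $\Theta(\sqrt N)$ to $\Theta(N)$.

## V. Optimal chains for few target nodes

A *string* from $s$ to $t$ consists of nodes $s=v_0,\dots,v_r=t$ and cycles $\gamma_1,\dots,\gamma_r$ with $v_{i-1},v_i\in\gamma_i$. We call $v_{i-1}$ and $v_i$ the *joints* of $\gamma_i$. Define the metric
$$
\Lambda(s,t)=\min_{\text{strings}}\ \sum_{i=1}^r\sqrt{|\gamma_i|}.
$$
In running times, arithmetic operations and square roots count as single steps.

**Theorem V.1.** *For distinct nodes $s,t$ of a connected undirected graph,*
$$
\inf_{P\in\mathcal P}\,(M_{st}+M_{ts})=\Lambda(s,t)^2.
$$
*For a minimizing string, the chain of the circulation $\sum_i|\gamma_i|^{-1/2}\mathbf 1_{\gamma_i}$ attains this value on the nodes of the string, and its $\delta$-extensions approach it. Such a string can be found in polynomial time.*

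*Proof.* The function $\varphi=\Lambda(s,\cdot)$ satisfies $(\operatorname{osc}_\gamma\varphi)^2\le|\gamma|$ on every cycle. Hence (7) and (3) give $T_{st}\ge\Lambda(s,t)^2$ for every $P\in\mathcal P$.

In a minimizing string, non-consecutive cycles are disjoint, since otherwise the cycles between them could be dropped. Suppose that $\gamma_i$ and $\gamma_{i+1}$ share two nodes. Their union is then 2-connected or a single edge, so it contains a cycle through $v_{i-1}$ and $v_{i+1}$. That cycle has length at most $|\gamma_i|+|\gamma_{i+1}|$. This contradicts minimality, because $\sqrt{a+b}<\sqrt a+\sqrt b$ for $a,b>0$.

Consecutive cycles therefore meet only at their common joint. By Lemma II.1, the stated circulation $f$ has $R^f_{v_{i-1}v_i}=\sqrt{|\gamma_i|}$, so $R^f_{st}\le\Lambda(s,t)$. Its mass is $\Lambda(s,t)$, which gives the upper bound.

A shortest cycle through two non-adjacent nodes is a pair of internally disjoint paths of least total length. It can be found in polynomial time whenever it exists [16]. After doing this for all pairs, one shortest-path computation yields a minimizing string. ∎

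The optimal walker randomizes only at the joints. There it chooses between two cycles, with probabilities inversely proportional to the square roots of their lengths. By (9), the reversible optimum is $2d(s,t)^2$, given by the simple random walk on a shortest path. The price of reversibility of this instance is thus exactly $2d(s,t)^2/\Lambda(s,t)^2$.

For several pairs, the optimal circulations cannot simply be added, because opposing flows can increase $R^f$; see [8], [10]. They can nevertheless be combined at a loss that depends only on the number of targets.

**Theorem V.2.** *Given $k\ge2$ target nodes in a connected undirected graph, one can construct in polynomial time a chain $P\in\mathcal P$ with*
$$
T_{st}(P)\le400k^6\Lambda(s,t)^2
$$
*for all distinct targets $s,t$. Hence $S(P,C)\le400k^6\,\mathrm{OPT}(C)$ simultaneously for all symmetric weight matrices $C$ supported on the targets.*

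*Proof.* See Appendix B. ∎

Reversible chains admit no such guarantee, since they can lose a factor of $N/2$ already for $k=2$.

## VI. Conclusion and future work

Each commute time of a finite irreducible chain is the effective resistance of a network of resistors placed on its cycles. On undirected graphs with symmetric weights, this reduces the worst-case price of reversibility to single cycles. It also solves the design problem for two targets and approximates it for any bounded number of targets.

Several questions remain. Non-symmetric weights involve one-way passage times, which (7) does not control. We have not optimized the constant 72 or the exponent 6. In the random support model of [1], inequality (7) gives lower bounds for each realization of the graph. However, the construction in Theorem IV.1 would depend on the realization, so the price of reversibility for one policy shared by all realizations is not determined here.

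## Appendix

### A. Proof of Theorem IV.2

Write $\beta=\beta(\mathscr G)$.

*Upper bounds.* Let $x^\gamma$ attain $\beta(\gamma)$, with $x^\gamma=\mathbf 1_\gamma$ for fixed points. By (3), $x=\sum_\gamma w_\gamma x^\gamma$ has row sums $\pi$. By (2), $\beta\,\mathcal E_x(\varphi)\ge\sum_\gamma w_\gamma(\operatorname{osc}_\gamma\varphi)^2$. Then (7) gives $R^x_{st}\le\beta T_{st}(P)$. Since $|x|=1$, this proves the first assertion and both upper bounds.

*A dual certificate.* Fix $\gamma$ with $\beta(\gamma)=\beta$. Consider triples $(s,t,\varphi)$ with $s,t\in\gamma$, where $\varphi:V\to[0,1]$ vanishes outside $\gamma$ and satisfies $\varphi(s)=0$ and $\varphi(t)=1$. By (2),
$$
\frac1\beta=\max_{x\in\mathcal X_\gamma}\ \min_{(s,t,\varphi)}\mathcal E_x(\varphi).
$$
The energy is bilinear in $x$ and in the vector of squared increments of $\varphi$, and these vectors form a compact set. Apply the minimax theorem to its convex hull. This gives a finitely supported random triple with $\max_x\mathbb E[\mathcal E_x(\varphi)]=1/\beta$.

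The last maximum is a fractional matching problem on $\mathscr G[\gamma]$. Linear programming duality gives numbers $r_i\ge0$ such that
$$
\sum_{i\in\gamma}r_i^2=\frac1\beta,\qquad\mathbb E(\varphi(i)-\varphi(j))^2\le r_i^2+r_j^2\quad\text{on the edges of }\mathscr G[\gamma].\tag{10}
$$
For any symmetric $y$ that is connected on $V$, and any random nodes $a,b$, (2) and the Cauchy–Schwarz inequality give
$$
\bigl(\mathbb E[\varphi(b)-\varphi(a)]\bigr)^2\le\mathbb E[R^y_{ab}]\;\mathbb E[\mathcal E_y(\varphi)].\tag{11}
$$
Below, implied constants depend only on $\mathscr G$.

*General weights.* Let $f$ be the $\delta$-extension of $\mathbf 1_\gamma$, let $\hat\pi$ be its stationary distribution, and let $C$ be the law of the pair $\{s,t\}$. The chain of $f$ has objective value $|f|$.

Any reversible competitor is given by a symmetric $y$ with the same row sums as $f$. These are $1+O(\delta)$ on $\gamma$ and $O(\delta)$ elsewhere. By (10), $\mathbb E[\mathcal E_y(\varphi)]\le1/\beta+O(\delta)$. By (11), the objective value $|f|\,\mathbb E[R^y_{st}]$ is at least $|f|(\beta-O(\delta))$. Letting $\delta\to0$ proves the formula for the first supremum.

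*Kemeny weights.* The ratio is always at least 1, so assume $\beta\ge72$. We will concentrate $\hat\pi$ on a set of nodes where extra stationary mass is of little use to a reversible chain.

Work in $\mathscr G[\gamma]$. Call $i$ *low* if $r_j\ge r_i/2$ for all its neighbors $j$. Let $I$ be a maximal independent set of low nodes. From any node $i$, move repeatedly to a neighbor with less than half the current value of $r$. After some number $n\geq 0$ of steps, we reach a low node. Either it belongs to $I$, or it has a neighbor in $I$, whose value of $r$ is at most twice as large. Call the resulting node $i'\in I$.

By (10) and the triangle inequality in $L^2$,
$$
\|\varphi(i)-\varphi(i')\|_{L^2}\le\sum_{l=0}^{n-1}\tfrac32\,2^{-l}r_i+3\cdot2^{-n}r_i=3r_i.
$$
Since $s\ne t$, it follows that
$$
\mathbb E\bigl[(\varphi(s)-\varphi(s'))^2+(\varphi(t)-\varphi(t'))^2\bigr]\le\sum_{i\in\gamma}9r_i^2=\frac9\beta.
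$$
Therefore
$$
\mathbb E[\varphi(t')-\varphi(s')]\ge1-\sqrt{18/\beta}\ge\tfrac12.\tag{12}
$$

Let $\nu$ be the average of the laws of $s'$ and $t'$. It is supported on $I$. For large $m$, let $f$ be the $(1/m)$-extension of $\mathbf 1_\gamma+m\operatorname{diag}(\nu)$, and let $\hat\pi$ be its stationary distribution. Let $y$ be any connected symmetric circulation with the same row sums.

No edge has both ends in $I$. On an edge of $\mathscr G[\gamma]$ from $i\in I$ to $j$, we have $r_i^2+r_j^2\le5r_j^2$. The row sums of $y$ are $1+O(1/m)$ on $\gamma\setminus I$ and $O(1/m)$ outside $\gamma$. Thus $\mathbb E[\mathcal E_y(\varphi)]\le5/\beta+O(1/m)$. By (11) and (12),
$$
\mathbb E[R^y_{s't'}]\ge\beta/20-O(1/m).
$$
The triangle inequality through an independent node of law $\nu$ gives $\mathbb E[R^y_{s't'}]\le2\sum_{i,j}\nu_i\nu_jR^y_{ij}$. Since $f_i\ge m\nu_i$,
$$
\sum_{i,j}f_if_jR^y_{ij}\ge\frac\beta{40}m^2-O(m).
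$$
On the other hand, $R^f_{ij}\le1$ for $i,j\in\gamma$. For $i\notin\gamma$, we have $f_i=O(1/m)$ and $R^f_{ij}=O(m)$. Hence
$$
\sum_{i,j}f_if_jR^f_{ij}\le m^2+O(m).
$$
The ratio of these two sums is the ratio of the Kemeny objectives of $y$ and $f$. Letting $m\to\infty$ shows that the supremum is at least $\beta/40$. ∎

### B. Proof of Theorem V.2

*Routes.* Let $q=k-1$, and let $\{s_p,t_p\}$, $p=1,\dots,q$, be the edges of a minimum spanning tree of the targets in the metric $\Lambda$. For each $p$, scale the circulation of Theorem V.1 to mass 1. Let $z(e)$ be the total flow of these circulations on the edge $e$, counting both directions. Then $\sum_ez(e)=q$. Discard the edges with $z(e)=0$.

For a cycle $\gamma$, put $\theta(\gamma)=\min_{e\in\gamma}z(e)$, and call $1/\theta(\gamma)$ its *cost*. In the graph of edges with $z(e)\ge\theta(\gamma)$, let $B(\gamma)$ be the block containing $\gamma$. Here a block is a maximal 2-connected subgraph or a bridge. Any two nodes of $B(\gamma)$ lie on a common cycle of cost at most $1/\theta(\gamma)$.

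For each $p$, choose a string from $s_p$ to $t_p$ of least total cost. We call it a *route* and call its cycles *members*. Comparison with the string of Theorem V.1 shows that its cost is at most $\Lambda(s_p,t_p)^2$. Minimality gives two properties of every route.

**(a)** For any cycle $\gamma$, the members strictly between the first and the last member meeting $B(\gamma)$ have total cost at most $1/\theta(\gamma)$. Otherwise, one cycle of $B(\gamma)$ could replace them at lower cost.

**(b)** For any edge $e$, at most one member $\gamma$ has $e\in B(\gamma)$. If two members had this property, with $\theta(\gamma')\ge\theta(\gamma)$, then $B(\gamma')\subseteq B(\gamma)$. One cycle of $B(\gamma)$ could then replace both members and everything between them at lower cost.

*Construction.* We build a circulation $f$ on a node set $H$, starting from $f=0$ and $H=\emptyset$. By *components* we mean those of the support of $f$, together with the isolated nodes of $H$. They are strongly connected, since $f$ is a circulation. Process the members $\gamma$ of all routes in non-increasing order of $\theta$, as follows.

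1. Add the joints of $\gamma$ to $H$. Orient $\gamma$ and cut it into directed segments at the nodes of $H$.
2. Suppose that $\gamma$ meets $n$ components. After contracting them, the segments form a strongly connected digraph on $n$ nodes. Choose an in-tree and an out-tree with a common root. These at most $2(n-1)$ *chosen segments* join the $n$ components into one strongly connected digraph.
3. For each chosen segment, take a directed cycle through it in that digraph, and add flow $\theta(\gamma)$ along the cycle. Add the nodes of the chosen segments to $H$.

After these steps, the joints of $\gamma$ and all nodes added for $\gamma$ lie in one component.

We claim that $n\le3q+2$. Every node of $\gamma$ that was already in $H$ was added for a processed member meeting $B(\gamma)$. On each route, consider the intermediate members in (a). If there are at least two, each has cost below $1/\theta(\gamma)$ and has already been processed. Consecutive members share a joint, so the intermediate members account for at most one component. With the first and the last member, each route accounts for at most three components. The joints of $\gamma$ give at most two more, which proves the claim. Thus each member has at most $8q$ chosen segments.

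*Mass.* A cycle added in step 3 contains an edge of $\gamma$ and uses only edges with $z(e)\ge\theta(\gamma)$. It therefore lies in $B(\gamma)$. By (b), the final flow on an edge $e$, counting both directions, is at most $q\cdot8q\cdot2z(e)$. Hence $|f|\le16q^3$. The final circulation is connected and contains all targets, because the routes connect them.

*Resistance.* Let $a,b$ be the joints of a member $\gamma$. Take a simple directed path from $a$ to $b$ in the support of $f$ just after $\gamma$ was processed. It lies in $B(\gamma)$, and its arcs carry flow at least $\theta(\gamma)$.

Cut this path at every node that starts a chosen segment of any member, including later ones. All other nodes have a single outgoing arc in the final circulation. A walker that takes the first arc of a piece therefore reaches its end with certainty. By (1), $R^f$ between the ends of a piece is at most the reciprocal of the flow on its first arc.

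Suppose that a piece begins at a node $v$ that starts a chosen segment. Let $\gamma'$ be the last processed member with a chosen segment starting at $v$. Every arc leaving $v$ was created no later than the processing of $\gamma'$, so it carries flow at least $\theta(\gamma')$. The piece thus contributes at most $\min\{1/\theta(\gamma),1/\theta(\gamma')\}$, which we charge to that segment.

The member $\gamma'$ meets $B(\gamma)$. By (a), these minima sum to at most $3/\theta(\gamma)$ over the members of one route that meet $B(\gamma)$. There are $q$ routes and at most $8q$ chosen segments per member. Including the first piece, the triangle inequality gives
$$
R^f_{ab}\le\frac{1+24q^2}{\theta(\gamma)}\le\frac{25q^2}{\theta(\gamma)}.
$$
Summing along route $p$ yields $R^f_{s_pt_p}\le25q^2\Lambda(s_p,t_p)^2$.

Any two targets $s,t$ are joined in the minimum spanning tree by at most $q$ edges, each of length at most $\Lambda(s,t)$. Therefore
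$$
|f|\,R^f_{st}\le16q^3\cdot25q^3\Lambda(s,t)^2=400q^6\Lambda(s,t)^2.
$$
The $\delta$-extension with $\delta=1/(2N)$ adds at most 1 to the mass, and $16q^3+1\le16k^3$. Its chain thus satisfies the stated bound.

The routes can be computed from the blocks of at most $|E|$ threshold graphs by shortest-path computations. The remaining steps are graph searches, so the construction takes polynomial time. Finally, Theorem V.1 gives $\mathrm{OPT}(C)\ge\sum_{s<t}C_{st}\Lambda(s,t)^2$, which proves the approximation guarantee. ∎
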